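# Provably Beyond Noisy Embeddings: Private Federated Graph Learning with Three Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated graph neural networks (GNNs) are built from noisy embeddings, noisy gradients and local training. When such a method loses accuracy, it is unclear whether privacy or the design is responsible. We prove that the design can be responsible for a superpolynomial loss once a graph pattern spans three clients. We give a classification task on cross-client triangles that a one-layer GNN of width $3d$ fits exactly. A one-round protocol with pure differential privacy, and no trusted server or cryptography, learns this GNN from $\tilde O(d^{5/2})$ triangles and $\tilde O(d)$ transmitted bits. At a constant privacy budget, every protocol built from noisy embeddings and Gaussian-noised gradients needs $2^{\Omega(\sqrt d)}$ triangles. This holds for any architecture, embedding dimension and number of rounds, with data reuse, and even if one node of every triangle is published in full. No bounded amount of aggregation closes the gap. For every $m$, we also give a task on which noisy messages about disjoint groups of $m+1$ triangles succeed with $O(m)$ samples, while groups of $m$ require a number of samples exponential in $d$.

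## 1 Introduction

Many graphs are divided among institutions that cannot pool their data. In a payment network, a cycle of transfers may pass through several banks, each of which sees only its own accounts. Federated GNNs aim to learn such patterns while protecting those accounts.

The usual approach has three ingredients. Clients release perturbed embeddings of their nodes, they release perturbed gradients or models, and they train locally on what they hold and have received. CE-FedGNN (Anonymous; see also Guo et al., 2026) is a recent example, motivated by laundering cycles. Its convergence bound contains an error term from the embedding noise, and its measured accuracy falls as that noise grows. Better estimators or better privacy accounting may reduce this loss. A more basic question is whether the three ingredients suffice at all:

*If some private federated protocol can learn a task, can noisy embeddings, noisy gradients and local training learn it with polynomially more data?*

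Related models suggest that they can. In the local model, noisy answers to queries about single records capture sequentially interactive private learning (Kasiviswanathan et al., 2011). When every party holds one bit, randomized response is optimal among interactive protocols (Kairouz et al., 2015). Parity, the usual obstacle for noisy gradients, can be learned privately by a client that holds the relevant features.

We show that the answer is no, already for three clients and cycles of length three. We prove three results.

- **A one-round private algorithm.** Each client stores its features in an unknown basis. Clients release randomized signs of determinants formed from several of their own nodes. The bases cancel in the product of the three signs, and the server recovers a perfect GNN (Theorem 3.2).
- **A lower bound for the whole design.** We define the *order* of a protocol as the number of records that interact in the log-likelihood of its transcript. Embedding and gradient exchange has order two. At a constant privacy budget, every protocol of order $m$ needs $2^{\Omega(\sqrt d/m)}$ records for our task (Theorem 3.5). This determines the order needed for polynomial sample complexity up to a logarithmic factor.
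- **A strict hierarchy.** For protocols that work on disjoint groups of records, increasing the group size by one can save an exponential factor, at every group size (Theorem 3.7).

## 2 Related Work

**Federated Graph Neural Networks.** Cross-client information can be exchanged once (Yao et al., 2023), periodically (Anonymous; Guo et al., 2026), or at every layer (Ceydeli et al., 2026). Formal privacy is typically obtained by perturbing gradients (Abadi et al., 2016) or aggregated representations (Sajadmanesh et al., 2023). These works design and analyze particular methods. We compare a whole class of methods with unrestricted private protocols.

**Privacy without a Trusted Server.** McGregor et al. (2010) and Haitner et al. (2022) prove gaps between two-party and centralized privacy. Auddy et al. (2026) study interaction and minimax rates for regression with features split between two servers. Joseph et al. (2020) separate forms of interaction in the local model, and Beimel et al. (2019) combine that model with a small curator. We know of no published superpolynomial separation between embedding exchange with local training and general private protocols on the same split data.

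**Queries on Several Records.** The closest earlier result is by Feldman and Ghazi (2017). They use linear algebra over a large field to show that statistical queries on $m+1$ samples can be exponentially stronger than queries on $m$. Their queries read complete samples, and a client holding complete samples could instead learn privately on its own. In our setting the successful query must factor across clients. The lower bound must also survive disclosure of one client's share, reuse of the data, and noise added only to sums.

Several ingredients have earlier sources. Revealing a parity through an auxiliary part of the distribution follows masked parity (Kasiviswanathan et al., 2011). Computing on additive shares goes back to Benaloh (1986), and hiding structure with random group elements to Kilian (1988). Cheu and Ullman (2021) use record-by-record hybrids for pan-private and shuffle lower bounds.

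## 3 Method

We define the protocols and the task, present the algorithm, and then state the lower bounds. All proofs are in the appendices.

### 3.1 Problem Statement

**Data.** The graph consists of $n$ disjoint triangles, each with one node at each of three clients. A triangle is a *record* $z=(a,x^1,x^2,x^3)$ from a finite set. All three clients see $a$, which contains the edge attributes and the label. Only client $j$ sees the node features $x^j$. Records are drawn independently from a law $P$.

To allow unrestricted local training, our lower bounds let the protocol choose in advance a *host* $j_i$ for each record $i$. The *open part* $X_i=(a_i,x_i^{j_i})$ is given to the server for free. The other two feature vectors form the *hidden part* $Y_i\in\mathcal Y$. The server can therefore carry out any computation that a client could perform on its hosted nodes and the messages so far. Our own algorithm does not use this allowance.

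**Protocols.** A transcript $\pi$ contains $X=(X_i)$, the public coins and all messages. Its density given the data is written $p(\pi\mid Y)$, with the dependence on $X$ suppressed. We write $\Pi(P)$ for its law when records come from $P$, and $\mathrm{TV}$ for total variation distance.

A protocol is *$\rho$-zCDP* (Bun and Steinke, 2016) if, for every $X$, all $Y,Y'$ that differ in one record, and all $\alpha>1$,

$$
D_\alpha\big(p(\cdot\mid Y)\,\|\,p(\cdot\mid Y')\big)\le\rho\alpha,
\qquad D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\int\mu^\alpha\nu^{1-\alpha}.
\tag{1}
$$

We use three facts from that paper. Pure $\epsilon$-differential privacy (DP) implies (1) with $\rho=\epsilon^2/2$. A Gaussian mechanism with sensitivity $\Delta$ and variance $\sigma^2$ has $\rho=\Delta^2/(2\sigma^2)$, and budgets add under adaptive composition. Finally, if $Y,Y'$ differ in $r$ records, then (1) holds with $r^2\rho$ in place of $\rho$.

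**Definition (order).** A protocol has *order $m$* if there are nonnegative functions $f_S$ such that

$$
p(\pi\mid Y)=\prod_{S\subseteq[n],\ |S|\le m}f_S(\pi,Y_S).
\tag{2}
$$

Appendix A verifies the following. An embedding computed from $r$ records and perturbed by any noise has order $r$. A Gaussian-noised sum of arbitrarily many such vectors has order $2r$. Adaptive composition does not increase the order.

On our graph, message passing of any depth stays inside one triangle. Thus noisy embeddings and Gaussian-noised gradients, evaluated at weights computed from earlier messages, give a protocol of order two. This remains true if a trusted server computes the gradients from the pooled graph.

**The task.** Let $q=2^d$ and let $\mathbb F$ be the field with $q$ elements. For $k\ge2$ and $M=(M_1,M_2,M_3)\in SL_k(\mathbb F)^3$, the *balanced law* $\mathcal B_M$ generates three row vectors

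$$
c^j=(w,\lambda^j)M_j\in\mathbb F^k,\qquad j=1,2,3.
\tag{3}
$$

Here $w\in\mathbb F^{k-1}$ is uniform, and $(\lambda^1,\lambda^2,\lambda^3)\in\mathbb F^3$ is independent of $w$ and uniform subject to $\lambda^1+\lambda^2+\lambda^3=0$. One may picture three amounts that cancel around a cycle, which each bank records in its own coordinates.

For the learning task, set $k=\lceil\sqrt d\rceil+2$. The unknown parameter is $\theta=(s,M)$, with $s\in\{0,1\}^d\setminus\{0\}$. A record from $P_\theta$ is generated as follows.

1. Draw an edge type $t\in[d]$ uniformly.
2. Draw $(c^1,c^2,c^3)$ from $\mathcal B_M$ if $s_t=1$, and uniformly otherwise.
3. Draw independent uniform $u^1,u^2,u^3\in\{0,1\}^d$, and set the label to $b=\langle s,u^1+u^2+u^3\rangle\bmod2$.
4. Set $a=(t,b)$ and $x^j=(c^j,u^j)$.

From the transcript, the server must output a classifier that predicts the label of a fresh triangle. Given $s$, one can write down a one-layer GraphSAGE-mean network of width $3d$ with zero error (Appendix A).

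### 3.2 A Communication-Efficient Algorithm

Let $\chi(v)=(-1)^{\mathrm{Tr}(v)}$, where $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ is the field trace. The clients cannot agree on a useful linear embedding, because they do not know $M$. They can all compute a determinant, which does not depend on $M$.

**Lemma 3.1.** *Take $k$ independent triples $(c^1,c^2,c^3)$, and let $C_j$ be the $k\times k$ matrix whose rows are client $j$'s vectors. Under $\mathcal B_M$, we always have $\prod_j\chi(\det C_j)=1$. Under the uniform law, this product has expectation in $[0,1/8]$.*

Algorithm 1 releases these signs by randomized response (Warner, 1965). Put $\beta=\tanh(\epsilon/6)$.

> **Algorithm 1: Determinant exchange**
>
> Divide the record indices into $dR$ fixed blocks of size $2kd$. Assign $R$ blocks to each type $t\in[d]$.
>
> **On client $j$,** for each block and its assigned type $t$:
>
> 1. If the block has fewer than $k$ records of type $t$, send an independent uniform sign.
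> 2. Otherwise form $C_j$ from the first $k$ of them. Send $\chi(\det C_j)$ with probability $(1+\beta)/2$, and its negative otherwise.
>
> **On the server:**
>
> 1. Multiply the three signs of each block.
> 2. Set $\hat s_t=1$ if the products assigned to $t$ have average greater than $2\beta^3/5$, and $\hat s_t=0$ otherwise.
> 3. Output the network corresponding to $\hat s$.

**Theorem 3.2.** *Let $\epsilon\in(0,1]$, $\zeta\in(0,1/2]$ and $R=\lceil32\beta^{-6}\ln(d/\zeta)\rceil$. The messages of Algorithm 1 are $\epsilon$-DP under replacement of an entire record. For every $\theta$, its output has zero test error with probability at least $1-\zeta$. It uses one round, polynomial time,*

$$
O\big(d^{5/2}\epsilon^{-6}\log(d/\zeta)\big)\ \text{records, and}\quad
O\big(d\,\epsilon^{-6}\log(d/\zeta)\big)\ \text{bits}.
$$

**Remark.** Each client randomizes its own messages, so its node features remain protected if the server and both other clients collude. The protocol has order $k$: once the edge types are fixed, each message reads at most $k$ records.

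### 3.3 Limits of Embedding and Gradient Exchange

Let $\mathcal U$ be the uniform law on records. The lower bound uses one property of the task.

**Definition (concealment).** A family $(P_\theta)$ with a prior on $\theta$ is *$(\ell,\eta)$-concealed* if the following hold for every choice of host.

1. Under every $P_\theta$, the open part of a record is uniform.
2. Draw $\theta$, then independent records $z_1,\dots,z_\ell\sim P_\theta$, and then a second hidden part $Y_1'\sim P_\theta(\cdot\mid X_1)$. The tuple $(z_1,\dots,z_\ell,Y_1')$ is within total variation $\eta$ of uniform.

The second copy $Y_1'$ is what allows us to publish the host's features.

**Lemma 3.3.** *With $\theta$ uniform, the learning task is $(k-2,\,2^{k+1-d})$-concealed.*

Concealment concerns only a few records. Polynomially many raw records determine $s$ by Gaussian elimination. The next lemma shows that privacy and low order together extend concealment to much larger samples.

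**Lemma 3.4.** *Consider a $\rho$-zCDP protocol of order $m\ge1$ on $n\ge2$ records. For $\gamma\in(0,1)$, define*

$$
K=\Big\lceil\log_2\frac{4ne^{6\rho}}\gamma\Big\rceil,\qquad
B=2^m\Big(2n^2\rho+n\ln|\mathcal Y|+\ln\frac2\gamma\Big),\qquad
A=n(Bn^m)^K.
$$

*If $(P_\theta)$ is $(mK,\eta)$-concealed, then*

$$
\mathbb E_\theta\,\mathrm{TV}\big(\Pi(P_\theta),\Pi(\mathcal U)\big)
\le3\gamma+e^{\rho m^2K^2}A^{3/2}\sqrt{8\eta/\gamma}.
\tag{4}
$$

**Remark.** Neither the length of the messages nor the number of rounds appears in (4). The proof changes one record at a time. Privacy lets us approximate the resulting likelihood ratio by a polynomial of degree less than $K$ in its logarithm. By (2), each monomial involves at most $mK$ records, so concealment applies to it.

Our main theorem follows from the two lemmas.

**Theorem 3.5.** *There is a universal constant $c>0$ with the following property. Let $\rho\ge1$, $m\ge1$ and $n\ge2$ satisfy*

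$$
\rho\,m^2(\rho+\log_2n)^2\le cd.
\tag{5}
$$

*Then every $\rho$-zCDP protocol of order $m$ on $n$ records has expected test error at least $0.49$ on the learning task with uniform $\theta$. The server may see all open parts and may output any classifier.*

**Remark.** At a constant budget, an error below $0.49$ requires $n\ge2^{\Omega(\sqrt d/m)}$. Embedding and gradient exchange has $m=2$, so it needs $2^{\Omega(\sqrt d)}$ records. Its sample complexity stays superpolynomial even with the very weak guarantee $\rho=d^{0.3}$. At a constant budget, polynomial sample complexity requires order $\Omega(\sqrt d/\log d)$, and Algorithm 1 attains it with order $\lceil\sqrt d\rceil+2$.

### 3.4 A Strict Hierarchy

For disjoint groups we can locate the threshold exactly, and we can allow approximate DP. Call a protocol *$m$-grouped* if the records are partitioned in advance into groups $g$ of size at most $m$, each with a single host, and

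$$
p(\pi\mid Y)=\prod_gf_g(\pi,Y_g).
\tag{6}
$$

Such a protocol may query each group any number of times with arbitrary, adaptively chosen randomizers.

In this subsection $k=m+1$, and a record is just a triple $(c^1,c^2,c^3)$. The task is to distinguish $\mathcal U$ from $\mathcal B_M$, with $M$ unknown.

**Lemma 3.6.** *Let $X,Y$ be the open and hidden parts of $m=k-1$ independent records with a common host. For uniform $M$ and every function $F(X,Y)\in[0,1]$,*

$$
\mathbb E_M\mathbb E_X\Big(\mathbb E_{\mathcal B_M}[F\mid X]-\mathbb E_{\mathcal U}[F\mid X]\Big)^2\le\frac{16}q.
$$

**Theorem 3.7.** *Fix $m\ge1$.*

1. *For $\epsilon\in(0,1]$, a one-round, $\epsilon$-DP, $(m+1)$-grouped protocol solves the testing task with probability at least $2/3$, for every $M$, using $O(m\epsilon^{-6})$ records.*
2. *For all $\epsilon,\delta\ge0$, every $m$-grouped protocol on $n$ records that is $(\epsilon,\delta)$-DP in the hidden parts satisfies*

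$$
\mathbb E_M\,\mathrm{TV}\big(\Pi(\mathcal B_M),\Pi(\mathcal U)\big)
\le ne^{m\epsilon}\big(m\delta+4\cdot2^{-d/2}\big).
$$

**Remark.** For fixed $m$ and $\epsilon$, and $\delta=o(1/n)$, the gap is between $O(1)$ and $\Omega(2^{d/2})$ records. In particular, one noisy bit per client about a pair of triangles can be exponentially more useful than all private embeddings of single triangles.

**Remark (the third client).** This construction has no two-client version. Suppose each client's marginal is the same under $P$ and $\mathcal U$, and a product of signs $f(x_1,\dots,x_k)g(y_1,\dots,y_k)$ has means differing by $\tau$. Replacing the records one at a time gives

$$
\mathbb E_{i,\,y_{-i}}\mathbb E_{x_i}\Big|\mathbb E_P[g(y_i,y_{-i})\mid x_i]-\mathbb E_{\mathcal U}[g(y_i,y_{-i})\mid x_i]\Big|\ge\tau/k,
$$

where $i$ is uniform and the inner expectations are over $y_i$. The context $y_{-i}$ has a known law, so public coins can supply it and turn $g$ into an informative embedding of one record. With three clients, the context must come from the *joint* law of two clients' features, which depends on $M$.

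## 4 Scope and Limitations

The tasks are synthetic and algebraic. They rule out a general completeness theorem, but they do not predict accuracy on transaction data, and we report no experiments. The features in Theorem 3.5 have $O(d^{3/2})$ bits, so that bound is stretched exponential in the feature length. We do not know its optimal exponent.

Condition (2) is a real restriction. In general it excludes Laplace-noised sums over many records, and selection mechanisms applied to many records that the client does not host. It also excludes embeddings computed with weights that were trained without noise on many non-hosted records. CE-FedGNN takes such steps between communication rounds, so Theorem 3.5 covers its variant with clipping and noise at every gradient step. Minibatch indices are treated as public, and $\rho$ is measured without subsampling amplification.

## 5 Ethics Statement

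This work is theoretical and uses no personal data. Its lower bounds concern accuracy and do not weaken any existing privacy guarantee.

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
- Anonymous. Provably communication-efficient federated graph neural network. Manuscript under double-blind review.
- A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
- A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. arXiv:1912.08951, 2019.
- J. Benaloh. Secret sharing homomorphisms: Keeping shares of a secret secret. *CRYPTO*, 1986.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
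- S. Ceydeli, R. Wang, and K. Atasu. Federated layer-wise exchange for cross-client money laundering pattern detection. arXiv:2605.06433, 2026.
- A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
- V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.
- Z. Guo, W. Wu, C. Chen, L. Zhang, O. Kotevska, and R. K. Madduri. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.
- I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. *STOC*, 2022.
- W. Hamilton, Z. Ying, and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.
- P. Kairouz, S. Oh, and P. Viswanath. Secure multi-party differential privacy. *NeurIPS*, 2015.
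- S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
- J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.
- A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
- S. Sajadmanesh, A. S. Shamsabadi, A. Bellet, and D. Gatica-Perez. GAP: Differentially private graph neural networks with aggregation perturbation. *USENIX Security*, 2023.
- S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.
- Y. Yao, W. Jin, S. Ravi, and C. Joe-Wong. FedGCN: Convergence-communication tradeoffs in federated training of graph convolutional networks. *NeurIPS*, 2023.

## A Graph Neural Networks and Their Messages

**A network with zero error.** Append a constant coordinate to each node's features. On a triangle, GraphSAGE-mean (Hamilton et al., 2017) with self-loops averages the three feature vectors. The integer $N=\sum_j\sum_ts_tu^j_t\in\{0,\dots,3d\}$ is a linear function of this average, and

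$$
b=N\bmod2=\mathrm{ReLU}(N)+2\sum_{r=1}^{3d-1}(-1)^r\,\mathrm{ReLU}(N-r).
$$

This is one layer of width $3d$ followed by a linear head.

**Orders of standard messages.** The density of a transcript is the product of the conditional densities of its messages. It therefore suffices to check (2) for one message with the history fixed. A randomizer applied to $r$ records contributes a single factor involving those records. A message

$$
v=\sum_{|S|\le r}h_S(Y_S)+\mathcal N(0,\sigma^2I)
$$

has log-density $-\|v-\sum_Sh_S(Y_S)\|^2/(2\sigma^2)$ plus a constant. Each term in the expanded square involves at most $2r$ records. The functions $h_S$ may include clipping and may depend on the history.

Noisy gradients that a client keeps during local steps can be added to the transcript, provided $\rho$ accounts for them. Model averaging and moving averages of noisy quantities are then functions of the transcript.

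## B Analysis of the Algorithm

We repeatedly use the following bound for independent uniform vectors:

$$
\Pr[r\text{ vectors in }\mathbb F^k\text{ are linearly dependent}]
\le\sum_{i=0}^{r-1}q^{i-k}\le\frac{q^{r-k}}{q-1}.
\tag{7}
$$

### B.1 Proof of Lemma 3.1

Under $\mathcal B_M$ we have $C_j=[W\mid\lambda^j]M_j$, where $W$ is common to the clients and the columns $\lambda^1,\lambda^2,\lambda^3$ sum to zero. Since $\det M_j=1$ and the determinant is linear in its last column, $\sum_j\det C_j=0$. Applying $\chi$ proves the first claim.

Under the uniform law, the three matrices are independent. Given its first $k-1$ rows, $\det C_j$ is uniform if those rows are linearly independent, and zero otherwise. Hence $\mathbb E\chi(\det C_j)$ equals the probability that they are dependent. By (7), this lies in $[0,1/2]$. ∎

### B.2 Proof of Theorem 3.2

Replacing a record affects only the three signs of its block. On every input, each sign takes each value with probability between $(1-\beta)/2$ and $(1+\beta)/2$. The ratio of these numbers is $e^{\epsilon/3}$, which proves privacy.

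The number of records of type $t$ in a block has mean $2k$ and variance at most $2k$. By Cantelli's inequality, it is below $k$ with probability at most $2k/(2k+(k+1)^2)\le1/3$. By Lemma 3.1, the product of the three released signs therefore has mean at least $2\beta^3/3$ if $s_t=1$, and at most $\beta^3/8$ if $s_t=0$.

Both values are at least $\beta^3/4$ away from the threshold. Hoeffding's inequality gives

$$
\Pr[\hat s_t\ne s_t]\le e^{-R\beta^6/32}\le\zeta/d.
$$

A union bound over $t$ proves correctness. The algorithm uses $2kd^2R$ records and $3dR$ bits, and $\beta=\Theta(\epsilon)$. Its computation consists of determinants and traces over $\mathbb F$. ∎

## C Analysis of the Lower Bounds

### C.1 Proof of Lemma 3.3

Each $c^j$ is uniform given the type. Since $s\ne0$, the label is uniform given the type and one client's features. Thus the open part is uniform.

Put $\ell=k-2$. By symmetry, let client 1 host the first record. Given $s$ and the types, the $c$-coordinates of $(z_1,\dots,z_\ell,Y_1')$ are independent of its $(u,b)$-coordinates. We treat the two in turn.

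**The $c$-coordinates.** Fix $s$ and the types. Records with $s_t=0$ contribute independent uniform vectors, so consider only the balanced records. Client $j$ holds the list of vectors $(w_i,\lambda_i^j)M_j$. If the first record is balanced, the second copy adds $(w_1,\lambda_1^j+r)M_j$ to the lists of clients $j=2,3$, where $r\in\mathbb F$ is uniform. The same $r$ appears for both because the characteristic is two.

By (7), with probability at least $1-2/q$, the $w_i$ are linearly independent and $r\ne0$. Each list then consists of at most $k-1$ linearly independent vectors. The group $SL_k(\mathbb F)$ acts transitively on such lists of a given length. So, conditionally on this event, the three lists are independent and uniform among linearly independent lists.

The uniform law has the same conditional distribution on an event of probability at least $1-3/q$, again by (7). The $c$-coordinates are therefore within $3/q$ of uniform, for every $s$ and all types. At this cost, replace them by independent uniform coordinates.

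**The $(u,b)$-coordinates.** Over $\mathbb F_2$, let $v_i=u_i^1+u_i^2+u_i^3$ for $1\le i\le\ell$. Let $v_0$ be the sum of $u_1^2$, $u_1^3$ and their two second copies. Given $s$, the density of the $(u,b)$-coordinates relative to uniform is

$$
2^{\ell+1}\,\mathbf 1\big[\langle s,v_0\rangle=0,\ \langle s,v_i\rangle=b_i\text{ for }1\le i\le\ell\big].
$$

Under the uniform law, $v_0,\dots,v_\ell$ are linearly dependent with probability at most $2^{\ell+1}/q$. When they are independent, the equations have at least $q2^{-\ell-1}-1$ nonzero solutions $s$. The density averaged over $s$ is then at least $1-2^{\ell+1}/q$.

These coordinates are thus within $2^{\ell+2}/q=2^k/q$ of uniform, and they are independent of the types. The total distance is at most $(2^k+3)/q\le2^{k+1-d}$. ∎

### C.2 Proof of Lemma 3.4

By (1), for fixed $X$ the finitely many laws $p(\cdot\mid Y)$ have the same null sets. Discarding a null set, we may assume that $L_\pi(Y)=\ln p(\pi\mid Y)$ is finite for every $Y$.

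Fix an element $0\in\mathcal Y$. Write $Y^{i\to y}$ for $Y$ with entry $i$ replaced by $y$, and $Y^{T\to0}$ for $Y$ with all entries in $T$ replaced by $0$.

**Step 1: Hybrids.** Let $H_i$ be the transcript law when records $1,\dots,i$ come from $P_\theta$ and the rest come from $\mathcal U$. Then $H_0=\Pi(\mathcal U)$ and $H_n=\Pi(P_\theta)$. In every hybrid, $X$ is uniform.

Given $\theta$ and $X$, let $\mathbb E_{-i}$ average over independent $Y_j\sim P_\theta(\cdot\mid X_j)$ for $j<i$ and uniform $Y_j$ for $j>i$. For a function $F$ of the $i$th hidden part, define

$$
\Delta_iF=\mathbb E_{y\sim P_\theta(\cdot\mid X_i)}F(y)-\mathbb E_{y\text{ uniform}}F(y).
$$

Let $\xi_i(y)=L_\pi(Y^{i\to y})-L_\pi(Y^{i\to0})$. Given $X$, the density of $H_i-H_{i-1}$ is $\mathbb E_{-i}[p(\pi\mid Y^{i\to0})\Delta_ie^{\xi_i}]$.

Write $\mathbb E^{(i)}$ for expectation over uniform $X$, then $Y_{-i}$ as above, and then $\pi\sim p(\cdot\mid Y^{i\to0})$. Since $\mathrm{TV}(H_n,H_0)=\int(H_0-H_n)_+$, every set $G$ of transcripts satisfies

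$$
\mathrm{TV}(H_n,H_0)\le H_0(G^c)+\sum_{i=1}^n\mathbb E^{(i)}\big[\mathbf 1_G\,|\Delta_ie^{\xi_i}|\big].
\tag{8}
$$

The set $G$ may depend on $\theta$. Its probability is needed only under $H_0$, where the transcript is independent of $\theta$.

**Step 2: Truncation.** Fix $X$, $Y_{-i}$ and $y$, and draw $\pi\sim p(\cdot\mid Y^{i\to0})$. Applying (1) with $\alpha=2$ gives $\mathbb Ee^{2\xi_i(y)}\le e^{2\rho}$. Applying it in the other direction with $\alpha=3$ gives $\mathbb Ee^{-2\xi_i(y)}\le e^{6\rho}$.

Let $e_K(\xi)=\sum_{r<K}\xi^r/r!$. Then

$$
|e^\xi-e_K(\xi)|\le\sum_{r\ge K}\frac{|\xi|^r}{r!}\le2^{-K}e^{2|\xi|}.
$$

Averaging over each of the two laws of $y$, we obtain

$$
\sum_i\mathbb E^{(i)}\big|\Delta_i\big(e^{\xi_i}-e_K(\xi_i)\big)\big|\le4ne^{6\rho}2^{-K}\le\gamma.
\tag{9}
$$

**Step 3: Bounded monomials.** For $S\subseteq[n]$, define

$$
\psi_S(Y_S)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}L_\pi\big(Y^{[n]\setminus J\to0}\big).
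$$

Möbius inversion gives $L_\pi=\sum_S\psi_S$. The term $\psi_S$ vanishes if an entry of $Y_S$ is $0$. It vanishes identically if $|S|>m$, since each factor in (2) ignores some coordinate of $S$. Hence

$$
\xi_i(y)=\sum_{S\ni i,\ |S|\le m}\psi_S(y,Y_{S\setminus\{i\}}).
\tag{10}
$$

Put $\tau=2^{-m}B$. For any $Y,Y'$ and $\pi\sim p(\cdot\mid Y)$, the variable $Z=L_\pi(Y')-L_\pi(Y)$ satisfies $\mathbb Ee^Z=1$. Group privacy gives $\mathbb Ee^{-Z}\le e^{2n^2\rho}$. Therefore

$$
\Pr[|Z|>\tau]\le2e^{2n^2\rho-\tau}=\gamma|\mathcal Y|^{-n}.
$$

A union bound over $Y'$ shows that

$$
G_0=\big\{\pi:\ \max_YL_\pi(Y)-\min_YL_\pi(Y)\le2\tau\big\}
$$

has $H_0(G_0^c)\le\gamma$. On $G_0$, we have $|\psi_S|\le B$ for every nonempty $S$. Set $\phi_S=\mathbf 1_{G_0}\psi_S/B$, so that $|\phi_S|\le1$.

Let $\mathcal M_i$ be the family of formal products $\mu=\phi_{S_1}\cdots\phi_{S_r}$ with $r<K$, where each $S_h$ contains $i$ and has size at most $m$. There are at most $n^{mK}$ of them. Each involves a set $T=\{i\}\cup S_1\cup\dots\cup S_r$ of at most $mK$ records. The function $\mu$ depends on $\pi$, but the set $T$ does not. By (10), on $G_0$,

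$$
|\Delta_ie_K(\xi_i)|\le B^K\sum_{\mu\in\mathcal M_i}|\Delta_i\mu|.
\tag{11}
$$

**Step 4: Concealment.** With the transcript held fixed, define

$$
V_\theta(\pi)=\sum_i\sum_{\mu\in\mathcal M_i}\mathbb E_{-i}(\Delta_i\mu)^2.
$$

We bound its mean when $\theta$ and $\pi\sim H_0$ are independent. Fix $i$ and $\mu$. Let $\tilde\mu$ be $\mu$ minus its uniform average over coordinate $i$, so $|\tilde\mu|\le2$. Then

$$
(\Delta_i\mu)^2=\mathbb E\big[\tilde\mu(Y_i,Y_{T\setminus\{i\}})\,\tilde\mu(Y_i',Y_{T\setminus\{i\}})\big],
$$

where $Y_i,Y_i'$ are independent draws from $P_\theta(\cdot\mid X_i)$.

After averaging over $\theta$, the tuple $(X,Y_T,Y_i')$ is within $\eta$ of uniform. Indeed, concealment applies to the records of $T$ with index at most $i$, and all remaining coordinates are independent and uniform. The rest of $\pi$ is generated from $X$, independently of $\theta$ and of these fresh hidden parts.

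If the tuple were exactly uniform, the product of the two centered functions would have mean zero. The product lies in $[-4,4]$, so its actual mean is at most $8\eta$. Thus $\mathbb E_\theta\mathbb E_{H_0}V_\theta\le8A\eta$. Define

$$
G=G_0\cap\{V_\theta\le8A\eta/\gamma\}.
$$

Markov's inequality gives

$$
\mathbb E_\theta H_0(G^c)\le2\gamma.
\tag{12}
$$

**Step 5: Decoupling.** In Step 4 the records in a monomial were fresh. In (8) they also influence the transcript. We remove this dependence by changing measure to $p(\cdot\mid Y^{T\to0})$. Fix $\theta$ and $X$. By Cauchy–Schwarz,

$$
\mathbb E_{-i}\int p(\pi\mid Y^{i\to0})\mathbf 1_G|\Delta_i\mu|
\le
\left(\mathbb E_{-i}\int\frac{p(\pi\mid Y^{i\to0})^2}{p(\pi\mid Y^{T\to0})}\right)^{1/2}
\left(\mathbb E_{-i}\int p(\pi\mid Y^{T\to0})\mathbf 1_G(\Delta_i\mu)^2\right)^{1/2}.
$$

The two datasets differ in at most $mK$ records. By group privacy, the first factor is at most $e^{\rho m^2K^2}$.

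In the second factor, the density depends only on hidden parts outside $T$, while $\Delta_i\mu$ depends only on those inside $T$. These are independent under $\mathbb E_{-i}$. For each $\pi\in G$, the average of $(\Delta_i\mu)^2$ is at most $V_\theta(\pi)\le8A\eta/\gamma$. So the second factor is at most $\sqrt{8A\eta/\gamma}$.

Summing over $i$ and $\mu$ in (11) yields

$$
\sum_i\mathbb E^{(i)}\big[\mathbf 1_G|\Delta_ie_K(\xi_i)|\big]\le A\,e^{\rho m^2K^2}\sqrt{8A\eta/\gamma}.
$$

Together with (8), (9) and (12), this proves (4). ∎

### C.3 Proof of Theorem 3.5

Apply Lemma 3.4 with $\gamma=10^{-3}$. Put $\kappa=\rho+\log_2n$, so that $K\le22\kappa$. For small $c$, condition (5) gives

$$
mK\le22\sqrt{cd}\le k-2.
$$

Concealment for $k-2$ records implies concealment for fewer, so Lemma 3.3 applies with $\eta=2^{k+1-d}$. Condition (5) also forces $d\ge1/c$. Hence $\eta\le2^{-d/2}$ for small $c$.

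Since $\log_2|\mathcal Y|=2(k+1)d$,

$$
\rho m^2K^2+\tfrac32\ln A=O\big(\rho m^2\kappa^2+\kappa\log d\big)=O(\sqrt c\,d),
$$

with universal constants. The last term of (4) is therefore at most $\sqrt{8000}\,e^{O(\sqrt c\,d)}2^{-d/4}$. For small enough $c$, both this term and $\eta$ are at most $10^{-3}$. Thus

$$
\mathbb E_\theta\,\mathrm{TV}\big(\Pi(P_\theta),\Pi(\mathcal U)\big)\le0.004.
$$

Suppose the classifier is computed from a transcript drawn from $\Pi(\mathcal U)$. It is then independent of $\theta$, so its expected test error equals its expected error on the mixture $\mathbb E_\theta P_\theta$. By concealment, this mixture is within $\eta$ of $\mathcal U$, on which every classifier has error $1/2$. Using the actual transcript changes the expected error by at most $0.004$. The error is therefore at least $0.495$. ∎

### C.4 Proof of Lemma 3.6

By symmetry, let client 1 be the host. Stack the records as $C_j=[W\mid\lambda^j]M_j\in\mathbb F^{m\times k}$, where $W$ is now $m\times m$. Let $\mu_j$ be the last row of $M_j$. Write $C=(C_2,C_3)\in\mathbb F^{m\times2k}$ and $\mu=(\mu_2,\mu_3)$.

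Given $M$ and $C_1$, both $W$ and $\lambda^1$ are fixed. A conditionally independent copy of $C$ is then $C+r\mu$, with $r$ a uniform column in $\mathbb F^m$. Let

$$
g(C)=F(C_1,C)-\mathbb E_{\mathcal U}[F\mid C_1].
$$

For each $C_1$, this function has uniform mean zero and $|g|\le1$. The quantity to be bounded is $\mathbb E[g(C)g(C+r\mu)]$.

**The law of $(C,\mu)$.** Define the $k\times k$ matrices

$$
A_j=\begin{pmatrix}C_j\\\mu_j\end{pmatrix}=\begin{pmatrix}W&\lambda^j\\0&1\end{pmatrix}M_j.
$$

The event $\det W=0$ contributes at most $2/q$. Otherwise $\det W$ is uniform on $\mathbb F\setminus\{0\}$. Given its value, the $A_j$ are independent and uniform among matrices with that determinant. For every such value, $C_1$ is uniform among matrices of rank $m$. Hence $C_1$ is independent of $(A_2,A_3)$, and this pair is uniform on $\{\det A_2=\det A_3\ne0\}$. Fix $C_1$.

Let $\nu$ be the measure with density $q\,\mathbf 1[\det A_2=\det A_3]$ relative to uniform pairs of matrices. A uniform square matrix is singular with probability $p_0\in[1/q,2/q]$. So $\nu$ puts mass $qp_0^2\le4/q$ on singular pairs, and mass $q(1-p_0)^2/(q-1)\in[1-4/q,1]$ uniformly on the rest of its support. Replacing the actual law by $\nu$ changes our expectation by at most $8/q$.

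By orthogonality of characters, the resulting integral is $\sum_{\alpha\in\mathbb F}I_\alpha$, where

$$
I_\alpha=\mathbb E\big[g(C)\,g(C+r\mu)\,\chi\big(\alpha(\det A_2+\det A_3)\big)\big]
$$

and $C,\mu,r$ are now independent and uniform.

**The term $\alpha=0$.** Expand $g$ in additive characters indexed by $\Xi\in\mathbb F^{m\times2k}$. Since $g$ has mean zero,

$$
I_0=\sum_{\Xi\ne0}\hat g(\Xi)^2\Pr[r^\top\Xi=0]\le1/q.
$$

**The terms $\alpha\ne0$.** Condition on $r$. If $r=0$, averaging over $\mu$ gives zero unless both $C_2$ and $C_3$ have rank below $m$. By (7), that has probability at most $q^{-2}$.

If $r\ne0$, apply an invertible row transformation to $C$ that sends $r$ to the first unit vector. This preserves the uniform law and the bound on $g$, and rescales $\alpha$ by a nonzero factor. Now fix rows $2,\dots,m$ of $C$. Its first row $v$ and the vector $v'=v+\mu$ are independent and uniform.

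Adding the first row of each $A_j$ to its last row shows that $\det A_2+\det A_3=\omega(v,v')$ for a bilinear form $\omega$. This form has rank four if the $k-2$ fixed rows are linearly independent in both $C_2$ and $C_3$. By (7), that fails with probability at most $2q^{-2}$. When the rank is four, Cauchy–Schwarz in $v$ gives

$$
\big|\mathbb E\,g(v)g(v')\chi(\alpha\omega(v,v'))\big|^2
\le\Pr_{v',v''}\big[\omega(\cdot,v'-v'')\equiv0\big]=q^{-4}.
$$

Thus $|I_\alpha|\le3q^{-2}$ for every $\alpha\ne0$. All contributions together are at most $(2+8+1+3)/q\le16/q$. ∎

### C.5 Proof of Theorem 3.7

For the first claim, take $R=\lceil32\beta^{-6}\ln3\rceil$ groups of $k=m+1$ records. Release the randomized determinant signs and use the threshold of Algorithm 1. The argument of Appendix B.2 gives privacy and error probability at most $1/3$.

For the second claim, consider transcripts of positive density under $\Pi(\mathcal U)$, and normalize the factors in (6):

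$$
F_g(y)=\frac{f_g(\pi,y)}{\mathbb E_{y'\text{ uniform}}f_g(\pi,y')}.
$$

The open parts have the same law under both hypotheses, and the groups are independent. The likelihood ratio of $\Pi(\mathcal B_M)$ to $\Pi(\mathcal U)$ is therefore $\prod_gR_g$, where $R_g=\mathbb E_{\mathcal B_M}[F_g(Y_g)\mid X_g]$ with $\pi$ held fixed. Hence

$$
\mathrm{TV}\big(\Pi(\mathcal B_M),\Pi(\mathcal U)\big)
=\mathbb E_{\Pi(\mathcal U)}\Big(1-\prod_gR_g\Big)_+
\le\sum_g\mathbb E_{\Pi(\mathcal U)}(1-R_g)_+.
\tag{13}
$$

Put $\tau=e^{m\epsilon}$. Under $\mathcal U$, the transcript law conditioned on $Y_g=y$ has density $F_g(y)$ relative to $\Pi(\mathcal U)$. Applying the DP inequality at most $m$ times, and averaging, shows that this conditional law gives any event $E$ probability at most $\tau\,\Pi(\mathcal U)(E)+m\tau\delta$. Taking $E=\{F_g(y)>\tau\}$ gives

$$
\mathbb E_{\Pi(\mathcal U)}(F_g(y)-\tau)_+\le m\tau\delta
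\qquad\text{for every }y.
$$

Let $\bar F_g=\min(F_g,\tau)$. Since $F_g$ has uniform mean one,

$$
(1-R_g)_+\le\mathbb E_{y\text{ uniform}}(F_g(y)-\tau)_+
+\Big|\mathbb E_{\mathcal U}[\bar F_g\mid X_g]-\mathbb E_{\mathcal B_M}[\bar F_g\mid X_g]\Big|.
$$

The first term has expectation at most $m\tau\delta$. For the second, generate $\pi\sim\Pi(\mathcal U)$ from $X_g$ and auxiliary randomness independent of $(X_g,M)$. For each value of that randomness, $\bar F_g/\tau$ is a function of the group's open and hidden parts with values in $[0,1]$. Pad the group with ignored records if it has fewer than $m$. Lemma 3.6 and Cauchy–Schwarz then bound the expectation of the second term by $4\tau q^{-1/2}$. Summing over at most $n$ groups in (13) completes the proof. ∎
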